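# An exact convergence threshold for sequential noise-boosted M-estimation under impulsive noise

Claude

*Autonomous unpublished manuscript*

We determine when the sequential noise-boosted M-estimation algorithm converges to the true parameter. The score is odd and bounded with positive mean slope, the weights are nonnegative and bounded, and the background noise has a positive, symmetric, regular density. No moments are assumed. Convergence is governed by one number $\kappa_*$, which compares the mean correction of the estimate with the mean weight of an observation. Under a tail condition, satisfied by monotone scores and by every score in Cauchy noise, we prove that in dimension $p\ge2$ the algorithm converges with probability one for all bounded, persistently exciting regressors, feedback included, if and only if $\kappa_*\ge(p-1)/(2p)$. When $\kappa_*>1/2$, bounded regressors need only satisfy the Lai–Wei condition of least squares theory. Injected noise can carry the algorithm across the threshold. For the Cauchy and sign scores, with Cauchy background and injected noise, we find the critical intensity exactly. Below it, there are deterministic, bounded, persistently exciting regressors for which the probability of convergence is zero. For the bisquare score in a background of infinite variance, no admissible injected noise reaches the threshold.

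**Keywords:** sequential estimation, noise-boosted M-estimation, strong consistency, persistent excitation, stochastic resonance

**PACS:** 02.50.–r, 02.50.Fz, 05.40.–a, 05.40.Ca

## 1. Introduction

Recursive least squares (RLS) is easily disrupted by impulsive noise. A standard remedy takes the score function of an M-estimator [1] and uses it to downweight observations with large residuals. This idea underlies robust recursive identification [2,3] and the recursive least M-estimate and correntropy filters [4–6]. Building on the benefits of added noise in robust location estimation [7], Zhang *et al.* [8] convolved the score with the density of an injected noise, and reported large gains in accuracy in experiments with Gaussian regressors.

In system identification, the regressors may be nonstationary or produced by feedback. For RLS this situation is well understood. Lai and Wei [9] proved strong consistency when the smallest eigenvalue of the design matrix diverges faster than the logarithm of the largest, provided the noise has a moment of order greater than two.

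Less is known for the robust recursions. Existing analyses treat stationary autoregressions [10], give mean and mean-square behavior in contaminated Gaussian noise [5], or provide general sufficient conditions [11]. Guarantees without persistent excitation are available for Newton-type algorithms in other nonlinear problems, using projection onto a known compact set [12,13]. Theorem 2 of Ref. [8] asserts almost sure convergence of the noise-boosted recursion with no excitation condition. Its proof, however, requires the ratio of residual to score to stay bounded, which fails for a bounded score in unbounded noise. Whether injected noise can guarantee convergence has therefore remained unsettled.

In this paper, we answer this question for bounded regressors and symmetric background noise, under conditions (A1)–(A3) below. Theorem 1 gives a necessary and sufficient condition for convergence under persistent excitation, and this condition depends on the dimension. Theorem 2 gives rates under weaker excitation, including the Lai–Wei rate without moments or projection. Theorem 3 gives deterministic counterexamples, which show that the conclusion of Theorem 2 of Ref. [8] can fail even for bounded, persistently exciting regressors. We then identify scores for which injected noise restores convergence and scores for which it cannot.

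Our Lyapunov function is the one used by Lai and Wei [9]. The constant $1/2$ plays the role it has in the positive-real condition for extended least squares [14], another recursion known to fail in some settings [15]. The counterexamples use the differential equation method [16] and a device from products of isotropic random matrices [17]. The main new ingredient is a regressor cycle that passes the error through all $p$ directions in turn and shows that the Lyapunov bound has the exact exponent.

## 2. Model and algorithm

### 2.1. Observation model

The observations are

$$x_n=h_n^\top\theta+\omega_n,\qquad \theta\in\mathbb R^p,\quad p\ge2. \tag{1}$$

For a filtration $(\mathcal F_n)$, the noise $\omega_n$ is $\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$, and has density $f_\omega$. A *design* is a sequence of $\mathcal F_{n-1}$-measurable regressors $h_n$, so feedback is allowed. Put

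$$S_n=I+\sum_{i=1}^n h_ih_i^\top .$$

A design is *bounded* if $\sup_n|h_n|<\infty$ almost surely (a.s.). It is *persistently exciting* (PE) if $\liminf_n\lambda_{\min}(S_n)/n>0$ a.s.

### 2.2. Sequential noise-boosted M-estimation algorithm

Let $\psi$ be an odd score and $\eta$ a symmetric injected noise. The noise-boosted score and its weight function are

$$\tilde\psi(x)=E_\eta[\psi(x+\eta)],\qquad w(x)=\tilde\psi(x)/x. \tag{2}$$

With $e_n=x_n-h_n^\top\hat\theta_{n-1}$ and $\lambda_n=w(e_n)$, the algorithm of Ref. [8] is

$$\hat\theta_n=\hat\theta_{n-1}+\frac{\lambda_n\Sigma_{n-1}h_n}{1+\lambda_nh_n^\top\Sigma_{n-1}h_n}\,e_n,\qquad
\Sigma_n^{-1}=\Sigma_{n-1}^{-1}+\lambda_nh_nh_n^\top. \tag{3}$$

The choice $\eta=0$ gives traditional sequential M-estimation. Throughout, $\theta$, $\hat\theta_0$ and $\Sigma_0>0$ are arbitrary but fixed.

Define the mean score and mean weight at offset $u$ by

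$$m(u)=E_\omega[\tilde\psi(u+\omega)],\qquad \bar w(u)=E_\omega[w(u+\omega)].$$

We use the following conditions.

**(A1)** The density $f_\omega$ is even, positive and absolutely continuous, with integrable derivative.

**(A2)** The functions $\tilde\psi$ and $w$ are bounded, $w\ge0$, and $m'(0)>0$.

**(A3)** $\inf_u\,(1+u^2)\,\bar w(u)>0$.

Condition (A1) covers the Cauchy, symmetric $\alpha$-stable and Student laws. We call an injected noise *admissible* if (A2) holds. Under (A1) and (A2), $m$ is odd, $\bar w$ is even and positive, and both have bounded continuous derivatives. Condition (A3) then holds if

$$\liminf_{x\to\infty}x\tilde\psi(x)>0\qquad\text{or}\qquad\liminf_{x\to\infty}x^2f_\omega(x)>0,$$

as one sees by restricting one factor of the convolution $\bar w=w*f_\omega$ to a compact interval. In particular, it holds for monotone scores, and for every score when the background is Cauchy.

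### 2.3. Discriminant and convergence analysis

Our discriminant is the *gain ratio*

$$\kappa(u)=\frac{m(u)}{u\,\bar w(u)},\qquad \kappa_0=\kappa(0)=\frac{m'(0)}{\bar w(0)},\qquad \kappa_*=\inf_u\kappa(u). \tag{4}$$

The function $\kappa$ is even and continuous. For RLS it is identically one.

**Theorem 1** Assume (A1)–(A3). Then $\hat\theta_n\to\theta$ a.s. for every bounded PE design if and only if

$$\kappa_*\ge\frac{p-1}{2p}. \tag{5}$$

The necessity of Eq. (5) does not require (A3).

**Proof** See Appendix A for sufficiency and Appendix B for necessity.

To see where the threshold comes from, write

$$\tilde\theta_n=\hat\theta_n-\theta,\quad R_n=\Sigma_n^{-1},\quad V_n=\tilde\theta_n^\top R_n\tilde\theta_n,\quad u_n=h_n^\top\tilde\theta_{n-1},\quad a_n=h_n^\top\Sigma_{n-1}h_n .$$

Then $e_n=\omega_n-u_n$ and $\tilde\theta_n=\tilde\theta_{n-1}+R_n^{-1}h_n\tilde\psi(e_n)$. Hence

$$V_n-V_{n-1}=\lambda_nu_n^2+2u_n\tilde\psi(e_n)+\frac{a_n\tilde\psi^2(e_n)}{1+\lambda_na_n}. \tag{6}$$

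The first two terms have conditional mean $[1-2\kappa(u_n)]\bar w(u_n)u_n^2$. When $\kappa_*<1/2$, this drift allows $V_n$ to grow like $(\det R_n)^{1-2\kappa_*}$. If $R_n$ is of order $nI$, the squared error can then be of order $n^{p(1-2\kappa_*)-1}$. This exponent vanishes at equality in Eq. (5).

**Theorem 2** Assume (A1)–(A3) and let the design be bounded. If $\kappa_*>1/2$, put $G_n=1+\log\det S_n$. Otherwise put $G_n=(\det S_n)^\beta$, for any $\beta>0$ with $\beta\ge1-2\kappa_*$. Then, with no excitation condition,

$$\sum_{i=1}^n\min(u_i^2,1)=O(G_n)\quad\text{a.s.} \tag{7}$$

Moreover, a.s. on the event that $G_n=o(\lambda_{\min}(S_n))$,

$$|\hat\theta_n-\theta|^2=O\!\left(\frac{G_n}{\lambda_{\min}(S_n)}\right). \tag{8}$$

**Proof** See Appendix A.

For $\kappa_*>1/2$, these are the excitation condition and the rate of Ref. [9]. The constant $1/2$ cannot be lowered uniformly in $p$, since for $\kappa_*<1/2$ Theorem 1 shows that even PE is insufficient in large dimension.

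When the local ratio $\kappa_0$ is small, failure needs no feedback.

**Theorem 3** Assume (A1), (A2) and $\kappa_0<1/2$.

(a) If $\kappa_0<(p-1)/(2p)$, there is a deterministic bounded PE design for which $P(\hat\theta_n\to\theta)=0$.

(b) If $\kappa_0\ge(p-1)/(2p)$, then for every $\varepsilon>0$ there is a deterministic bounded PE design for which

$$\limsup_n\; n^{1-p(1-2\kappa_0)+\varepsilon}\,|\hat\theta_n-\theta|^2=\infty\quad\text{a.s.}$$

(c) If $p=2$ and

$$h_n=(1,n^{-r})^\top,\qquad \frac{2\kappa_0}{1+2\kappa_0}<r<\frac12, \tag{9}$$

then $P(\hat\theta_n\to\theta)=0$.

**Proof** See Appendix B.

Part (b) shows that the exponent $1-2\kappa_*$ in Theorem 2 is sharp when $(p-1)/(2p)<\kappa_*=\kappa_0<1/2$. Part (c) concerns a constant level plus a decaying transient. There $\lambda_{\min}(S_n)$ is of order $n^{1-2r}$, so Theorem 2 gives convergence on the same design whenever (A1)–(A3) hold and $\kappa_*\ge1/2$.

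## 3. Results for specific scores

### 3.1. Comparison of noise-boosted and traditional sequential M-estimation

For the Huber score $\psi(x)=\max(-\gamma,\min(x,\gamma))$ without injected noise,

$$\kappa_0=\frac{P(|\omega|\le\gamma)}{E_\omega[\min(1,\gamma/|\omega|)]}.$$

Under (A1), as $\gamma\to0$ the numerator is $O(\gamma)$ and the denominator is at least of order $\gamma\log(1/\gamma)$. Thus, for small $\gamma$, the traditional algorithm falls under Theorem 3(a), although its loss is convex. Sufficiently strong injected noise removes this failure.

**Corollary 1** Assume (A1) and $f_\omega(x)=O(|x|^{-1-\alpha})$ for some $\alpha>0$. Let $\psi\not\equiv0$ be odd, bounded and nondecreasing, and let $\eta$ be Gaussian or Cauchy with scale $\sigma_\eta>0$. Then (A2) and (A3) hold, and $\liminf_{\sigma_\eta\to\infty}\kappa_*\ge1$. Hence, above an intensity that does not depend on $p$, the algorithm converges a.s. for every bounded design satisfying the Lai–Wei condition.

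**Proof** See Appendix C.

### 3.2. Critical noise intensity and stochastic resonance

In two cases the transition can be located exactly.

**Corollary 2** Let the background and injected noises be Cauchy, with scales $\sigma_\omega$ and $\sigma_\eta$. The algorithm converges a.s. for every bounded PE design if and only if

$$\gamma+\sigma_\eta\ge\frac{p-1}{p+1}\,\sigma_\omega\qquad\text{for }\psi(x)=\frac{x}{\gamma^2+x^2},\quad\gamma>0,\ \sigma_\eta\ge0, \tag{10}$$

$$\frac{\sigma_\omega}{(\sigma_\omega+\sigma_\eta)\log(1+\sigma_\omega/\sigma_\eta)}\ge\frac{p-1}{2p}\qquad\text{for }\psi(x)=\operatorname{sgn}x,\quad\sigma_\eta>0. \tag{11}$$

When the relevant inequality fails, some deterministic bounded PE design gives $P(\hat\theta_n\to\theta)=0$.

**Proof** See Appendix C.

The left side of Eq. (11) increases from $0$ to $1$ with $\sigma_\eta$. The critical ratio $\sigma_\eta/\sigma_\omega$ is about $0.020$ for $p=2$ and tends to about $0.255$ as $p\to\infty$. At the critical intensity, the worst-case probability of convergence jumps from zero to one.

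This benefit differs from the smooth improvement of the mean square error that Ref. [8] interprets as stochastic resonance. As there, the noise acts only through the averaged score, and Eq. (10) shows that widening the score can have the same effect.

### 3.3. Redescending scores and the maximum likelihood score

Rapidly redescending scores cannot be rescued in this way.

**Corollary 3** Assume (A1) and $E_\omega[\omega^2]=\infty$. Let $\psi$ be odd and bounded, with $x\psi(x)\ge0$ and $\int_0^\infty x\psi(x)\,dx<\infty$. Then $\kappa_*\le0$ for every admissible injected noise. Consequently, for every $p\ge2$, convergence fails with positive probability on some bounded PE design, possibly one with feedback.

**Proof** See Appendix C.

This covers the bisquare and Gaussian correntropy scores in symmetric $\alpha$-stable noise with $\alpha<2$. For these scores and backgrounds, Gaussian injection of any intensity is admissible. Indeed, $\tilde\psi$ is then Lipschitz and positive on $(0,\infty)$, and unimodality gives $m'(0)=-\int\tilde\psi f_\omega'>0$.

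Even the maximum likelihood score does not always guarantee convergence. For Cauchy noise it is the case $\gamma=\sigma_\omega$, $\sigma_\eta=0$ of Eq. (10), which holds in every dimension. For Student noise with $\nu$ degrees of freedom, the score $(\nu+1)x/(\nu+x^2)$ has $\bar w(0)=1$, and $m'(0)$ is the Fisher information $(\nu+1)/(\nu+3)$. Theorem 3(a) therefore applies when $\nu<1$ and $p>(\nu+3)/(1-\nu)$.

## 4. Conclusion

Under (A1)–(A3), sequential noise-boosted M-estimation is strongly consistent for all bounded PE designs exactly when $\kappa_*\ge(p-1)/(2p)$. For $\kappa_*>1/2$ and bounded designs, it has the Lai–Wei guarantee of RLS without any moment assumption. Since $\kappa$ is a ratio of two one-dimensional integrals, Eq. (5) can be imposed as a constraint when the injected noise is optimized for a given background.

Several questions remain. Our results concern a fixed injected law and bounded regressors, so they neither cover nor contradict the Gaussian-regressor experiments of Ref. [8]. When $\kappa_*<(p-1)/(2p)\le\kappa_0$, our counterexample uses feedback that depends on $\theta$, and we do not know whether a deterministic one always exists. At $\kappa_*=1/2$, any polynomial growth of $\lambda_{\min}(S_n)$ suffices, but the sufficiency of the Lai–Wei condition is undecided.

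## Appendix A: Convergence above and at the threshold

Write $E_{n-1}=E[\,\cdot\,|\mathcal F_{n-1}]$. Positive constants $c,C$ may change from line to line. In pathwise statements, they and the constants in $O(\cdot)$ and $\asymp$ may depend on the path. We use three standard facts.

**(F1)** [18] Let $U_n\ge0$ be adapted and let $\alpha_n,\xi_n,\zeta_n\ge0$ be predictable, with $\sum(\alpha_n+\xi_n)<\infty$ a.s. If $E_{n-1}U_n\le(1+\alpha_n)U_{n-1}+\xi_n-\zeta_n$, then a.s. $U_n$ has a finite limit and $\sum\zeta_n<\infty$.

**(F2)** [19] Let $\xi_n$ be martingale differences and let $Z_n>0$ be predictable and nondecreasing. Then $\sum_{i\le n}\xi_i=o(Z_n)$ a.s. on the event that $Z_n\to\infty$ and $\sum Z_n^{-2}E_{n-1}\xi_n^2<\infty$.

**(F3)** [20] For a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $X$, $E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\log Ee^X)$.

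Replacing $h_n$ by $h_n1\{|h_n|\le H\}$ changes nothing on the event $\sup|h_n|\le H$. We may therefore assume $|h_n|\le H$ for a constant $H$. Then $a_n$ is bounded. Put

$$b_n=\bar w(u_n)a_n,\qquad q_n=\bar w(u_n)u_n^2,\qquad B_n=\sum_{i\le n}b_i,\qquad Q_n=\sum_{i\le n}q_i .$$

These sequences are predictable. The Cauchy–Schwarz inequality and (A3) give

$$u_n^2\le a_nV_{n-1},\qquad q_n\le b_nV_{n-1},\qquad 1\le C[\bar w(u_n)+q_n]. \tag{A.1}$$

In particular, $a_n\le C(b_n+a_nq_n)$. Equation (6) then yields

$$E_{n-1}V_n\le V_{n-1}+(1-2\kappa_*)q_n+Cb_n+Ca_nb_nV_{n-1}. \tag{A.2}$$

*Step 1: The determinant.* We have

$$\operatorname{tr}\Sigma_{n-1}-\operatorname{tr}\Sigma_n=\frac{\lambda_n|\Sigma_{n-1}h_n|^2}{1+\lambda_na_n}\ge c\lambda_na_n^2 .$$

So $\sum\lambda_na_n^2$ is bounded by a constant, and $E\sum a_nb_n<\infty$. The martingale $\sum(\lambda_na_n-b_n)$ is therefore bounded in $L^2$. Since $\det R_n=(1+\lambda_na_n)\det R_{n-1}$ and $\log(1+\lambda_na_n)=\lambda_na_n+O(\lambda_na_n^2)$, the difference $\log\det R_n-B_n$ converges a.s. Also $R_n\le CS_n$. Thus, a.s.,

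$$\sum a_nb_n<\infty,\qquad e^{B_n}\asymp\det R_n=O(\det S_n). \tag{A.3}$$

*Step 2: The case $\kappa_*\le1/2$.* Let $U_n=e^{-\beta B_n}V_n$. By Eq. (A.2) and $1+\beta b_n\le e^{\beta b_n}$,

$$E_{n-1}U_n\le(1+Ca_nb_n)U_{n-1}+Cb_ne^{-\beta B_n}-\beta e^{-\beta B_n}(b_nV_{n-1}-q_n).$$

Since $\sum b_ne^{-\beta B_n}\le1/\beta$, fact (F1) shows that a.s.

$$U_n\text{ converges},\qquad \sum e^{-\beta B_n}(b_nV_{n-1}-q_n)<\infty. \tag{A.4}$$

Moreover, $Q_n\le(\sup_iU_i)\sum_{i\le n}b_ie^{\beta B_{i-1}}=O(e^{\beta B_n})$. Hence

$$V_n+Q_n=O\big((\det R_n)^\beta\big)=O(G_n). \tag{A.5}$$

*Step 3: The case $\kappa_*>1/2$.* Let $Y_n=\sum_{i\le n}(V_i-E_{i-1}V_i)$. Summing Eq. (A.2) gives

$$V_n+(2\kappa_*-1)Q_n\le V_0+CB_n+C\sum_{i\le n}a_ib_iV_{i-1}+Y_n. \tag{A.6}$$

By Eqs. (6) and (A.1),

$$E_{n-1}(V_n-V_{n-1})^2\le C[\bar w(u_n)u_n^4+u_n^2+a_n^2]\le C(a_nb_nV_{n-1}^2+q_n+b_n).$$

Set $Z_n=1+B_n+Q_n+\max_{i<n}V_i$. The last bound divided by $Z_n^2$ is summable, by Eq. (A.3) and the inequality $\sum(b_n+q_n)/(1+B_n+Q_n)^2\le1$.

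If $Z_n$ is bounded, so is $V_n+Q_n$. Otherwise, (F2) and Kronecker's lemma show that the last two terms of Eq. (A.6) are $o(Z_n)$. As $Z_n$ is nondecreasing, it follows that $Z_n\le CB_n+o(Z_n)$. In either case, $V_n+Q_n=O(1+B_n)=O(G_n)$.

*Step 4: Comparison of $R_n$ and $S_n$.* Choose $c_1>0$ so that $X_n=c_1\lambda_nh_nh_n^\top\le I$. Then $e^{-X_n}\le I-X_n/2$, and so $\log E_{n-1}e^{-X_n}\le-E_{n-1}X_n/2$. By (F3),

$$\operatorname{tr}\exp\sum_{i\le n}\left(\tfrac12E_{i-1}X_i-X_i\right)$$

is a nonnegative supermartingale, and hence is a.s. bounded. Therefore $\sum_{i\le n}\bar w(u_i)h_ih_i^\top\le2R_n+O(1)I$. Multiplying the last inequality in Eq. (A.1) by $h_nh_n^\top$ and summing, we obtain

$$S_n\le CR_n+O(1+Q_n)I. \tag{A.7}$$

**Proof of Theorem 2** Condition (A3) gives $\min(u_n^2,1)\le Cq_n$, which proves Eq. (7). If $G_n=o(\lambda_{\min}(S_n))$, then Eq. (A.7) gives $\lambda_{\min}(R_n)\ge c\lambda_{\min}(S_n)$ for large $n$. Equation (8) follows from $|\tilde\theta_n|^2\le V_n/\lambda_{\min}(R_n)$. ∎

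**Proof of sufficiency in Theorem 1** If Eq. (5) is strict, either $\kappa_*>1/2$ or we may take $\beta<1/p$. Since $\det S_n=O(n^p)$, we get $G_n=o(n)$, and Theorem 2 applies.

Suppose now that equality holds. Take $\beta=1/p$ and work on the PE event. Equations (A.5) and (A.7), together with $\lambda_{\min}(R_n)\le(\det R_n)^{1/p}$, give $n=O((\det R_n)^{1/p})$. Since $\|R_n\|=O(n)$, every eigenvalue of $R_n$ is of order $n$. Thus $e^{\beta B_n}\asymp n$ and $U_n\asymp|\tilde\theta_n|^2$. It remains to exclude paths with $\lim U_n>0$.

On such a path, $u_n$ is bounded, and $V_n\asymp|R_n\tilde\theta_n|\asymp n$ for large $n$. Let $v_n$ be the unit vector along $R_n\tilde\theta_n$, and let $d_n$ be the distance from $h_n$ to the line $\mathbb Rv_{n-1}$. Then

$$b_nV_{n-1}-q_n=\bar w(u_n)V_{n-1}\min_t\,(h_n-tv_{n-1})^\top\Sigma_{n-1}(h_n-tv_{n-1})\ge cd_n^2 .$$

So $\sum d_n^2/n<\infty$ by Eq. (A.4). Furthermore,

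$$R_n\tilde\theta_n=R_{n-1}\tilde\theta_{n-1}+[\lambda_nu_n+\tilde\psi(e_n)]h_n ,$$

and the bracket is bounded. Hence $|v_n-v_{n-1}|\le Cd_n/n$ for large $n$.

Fix an integer $\Lambda>1$. By the Cauchy–Schwarz inequality, $\max_{n\le i\le\Lambda n}|v_i-v_n|\to0$. Also $\sum_{n<i\le\Lambda n}d_i^2=o(n)$. For a unit vector $z\perp v_n$, we have $|z^\top h_i|\le d_i+H|v_{i-1}-v_n|$. Consequently

$$\lambda_{\min}(S_{\Lambda n})\le z^\top S_{\Lambda n}z\le H^2n+o(n).$$

As $\Lambda$ is arbitrary, this contradicts PE. ∎

## Appendix B: Failure below the threshold

Only (A1) and (A2) are assumed here. For a regressor profile $g:[0,\tau]\to\mathbb R^p$, consider the mean dynamics

$$\dot M=\bar w(g^\top y)gg^\top,\qquad \dot y=-m(g^\top y)M^{-1}g, \tag{B.1}$$

and, for a constant $\kappa$, the linear model

$$\dot M=gg^\top,\qquad \dot y=-\kappa M^{-1}gg^\top y. \tag{B.2}$$

**Lemma 1** Let $0<\kappa<1/2$ and $\beta=1-2\kappa$. There is $c_0>0$ such that, for arbitrarily large $L$, some step function $g$ drives Eq. (B.2) from $M(0)=I$ to $M(\tau)=LI$, with $y(\tau)=Ay(0)$ and

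$$\det A=L^{-p\kappa},\qquad \|A\|^2\ge c_0L^{p\beta-1}.$$

**Proof** For a unit vector $v$, let $D(v,t)=I+(t-1)vv^\top$. Suppose that currently $M=F^\top F$. For $t\ge1$, the *move* $(v,t)$ holds $g=F^\top v$ for a duration $t^2-1$. After time $s$ in this move,

$$M=F^\top(I+svv^\top)F,\qquad F\dot y=-\frac{\kappa}{1+s}vv^\top Fy .$$

The move therefore acts on the pair $(F,Fy)$ by

$$F\mapsto D(v,t)F,\qquad Fy\mapsto D(v,t^\beta)Fy. \tag{B.3}$$

We choose directions that are independent of $t$. Start with any unit vector $v_1$ and $\mathcal E_1=\mathbb Rv_1$. Given a subspace $\mathcal E_j\ni v_j$ of dimension $j<p$, take a unit vector $z_j\notin\mathcal E_j$ with $z_j^\top v_j\ne0$. Put $D_j=D(z_j,2)$ and $D_j'=D(z_j,2^\beta)$. Since $\beta\ne1$,

$$D_j^{-1}D_j'v_j=v_j+(2^{\beta-1}-1)(z_j^\top v_j)z_j\notin\mathcal E_j .$$

Hence there is a unit vector $v_{j+1}\perp D_j\mathcal E_j$ with $v_{j+1}^\top D_j'v_j\ne0$. Set $\mathcal E_{j+1}=D_j\mathcal E_j+\mathbb Rv_{j+1}$.

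Starting from $F=I$, perform the moves

$$(v_1,t),\ (z_1,2),\ (v_2,t),\ \ldots,\ (z_{p-1},2),\ (v_p,t).$$

After the move $(v_j,t)$ we have $F=tP_j+P_j'$, where $P_j,P_j'$ are independent of $t$ and the range of $P_j$ lies in $\mathcal E_j$. This is clear for $j=1$. The induction step follows from $v_{j+1}^\top D_jP_j=0$, which gives

$$P_{j+1}=D_jP_j+v_{j+1}v_{j+1}^\top D_jP_j',\qquad P_{j+1}'=(I-v_{j+1}v_{j+1}^\top)D_jP_j'.$$

At the end, $\ell=\|F\|\le Ct$. Also $\ell\ge t$, because $\det F=2^{p-1}t^p$. On the other hand, Eq. (B.3) gives $Fy=\Pi y(0)$, where, as $t\to\infty$,

$$t^{-p\beta}\Pi\to\Big(\prod_{j<p}v_{j+1}^\top D_j'v_j\Big)v_pv_1^\top\ne0 .$$

Finish with the moves $(o_i,\ell/s_i)$, where $o_i$ and $s_i$ are the left singular vectors and singular values of $F$. These turn $F$ into $\ell$ times an orthogonal matrix. They do not shorten $Fy$, since $\beta>0$. Thus $L=\ell^2$ and $\|A\|\ge\|\Pi\|/\ell\ge c\ell^{p\beta-1}$. Finally, Liouville's formula gives $\log\det A=-\kappa\int\operatorname{tr}(M^{-1}\dot M)=-p\kappa\log L$. ∎

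Let $\Phi(y,M)$ denote the state of Eq. (B.1) at time $\tau$ when it starts from $(y,M)$.

**Lemma 2** Let $g$ be piecewise Lipschitz with finitely many pieces, and let $\mathcal K$ be a compact set of pairs $(y,M)$ with $M>0$. For $(y,M)\in\mathcal K$ and real $N\ge1$, start the algorithm from $(\tilde\theta,R)=(y,NM)$ and feed it $g(i/N)$, $1\le i\le\tau N$. For every $\rho\ge1$, the final value of $(\tilde\theta,R/N)$ is within $C\rho/\sqrt N$ of $\Phi(y,M)$ with probability at least $1-Ce^{-\rho^2}$. The constant $C$ is nonrandom and independent of $y,M,N,\rho$.

**Proof** The matrix $R_i/N$ is nondecreasing, and each step changes $(\tilde\theta_i,R_i/N)$ by at most $C/N$. The iterates and the solution of Eq. (B.1) therefore stay in a fixed set $\{|y|\le C,\ cI\le M\le CI\}$, on which the vector field is Lipschitz.

The recursion is the Euler scheme for Eq. (B.1) with step $1/N$, perturbed by martingale differences bounded by $C/N$ and remainders bounded by $C/N^2$. The maximal Azuma–Hoeffding inequality bounds all martingale partial sums by $C\rho/\sqrt N$ with the stated probability. The total discretization error, including the jumps of $g$, is $O(1/N)$. Gronwall's inequality completes the proof. ∎

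We use two further observations. First, for invertible $T$, the recursion is invariant under

$$(\tilde\theta,R,h)\mapsto(T\tilde\theta,\ T^{-\top}RT^{-1},\ T^{-\top}h). \tag{B.4}$$

Second, let $A$ be the transition matrix of Eq. (B.2) with $\kappa=\kappa_0$ and $M(0)=M^0>0$. As $(y,M)\to(0,\bar w(0)M^0)$, the first component of $\Phi$ satisfies

$$\Phi_1(y,M)=Ay+o(|y|). \tag{B.5}$$

Indeed, in Eq. (B.1) we have $\dot y=-[m(g^\top y)/(g^\top y)]M^{-1}gg^\top y$, and this coefficient matrix converges uniformly on $[0,\tau]$ to that of Eq. (B.2).

The next lemma shows that the error dominates the fluctuations in Lemma 2.

**Lemma 3** Let $\kappa_0<1/2$ and let the design be bounded by a constant. Then $\liminf V_n/\log\det R_n>0$ a.s. on the event that $\tilde\theta_n\to0$ and $\det R_n\to\infty$.

**Proof** Put $J_n=1+\sum_{i\le n}(u_i^2+a_i)$. Since $\log(1+\lambda_ia_i)\le Ca_i$, we have $J_n\ge c\log(\det R_n/\det R_0)$. On the stated event, $u_n\to0$. The function $E_\omega[\tilde\psi^2(\omega-u)]$ is continuous and positive, so Eq. (6) gives, for large $n$,

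$$E_{n-1}(V_n-V_{n-1})\ge c(u_n^2+a_n),\qquad E_{n-1}(V_n-V_{n-1})^2\le C(u_n^2+a_n).$$

By (F2), the martingale part of $V_n$ is $o(J_n)$. Hence $\liminf V_n/J_n>0$. ∎

Below, $\Omega_0$ denotes the event $\tilde\theta_n\to0$.

**Proof of Theorem 3(a) and (b)** Take $g,L,A$ from Lemma 1 with $\kappa=\kappa_0$. Let $W_0,W_1,\ldots$ be independent Haar-distributed orthogonal matrices, independent of the noise. Stage $k$ of the design consists of the regressors $W_k^\top g(i/L^k)$, $1\le i\le\tau L^k$.

Let $n_k\asymp L^k$ be the number of steps before stage $k$. As $\int gg^\top=(L-1)I$, we have $S_{n_k}=L^kI+O(k)$. The design is thus bounded and PE for every choice of the $W_k$.

On $\Omega_0$, fact (F2) gives $R_n=\bar w(0)S_n+o(n)$. Hence $R_{n_k}/L^k\to\bar w(0)I$, and Lemma 3 gives $|\tilde\theta_{n_k}|\ge ck^{1/2}L^{-k/2}$ for large $k$.

Apply Lemma 2 conditionally to stage $k$, using Eq. (B.4) with $T=W_k$. Take $N=L^k$, $\rho=k^{1/4}$, and $\mathcal K$ a compact neighborhood of $(0,\bar w(0)I)$. By the Borel–Cantelli lemma, a.s. on $\Omega_0$ the tracking error is $O(k^{1/4}L^{-k/2})=o(|\tilde\theta_{n_k}|)$. With Eq. (B.5), this yields

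$$W_k\tilde\theta_{n_{k+1}}=AW_k\tilde\theta_{n_k}+o(|\tilde\theta_{n_k}|). \tag{B.6}$$

Let $\xi_k=W_k\tilde\theta_{n_k}/|\tilde\theta_{n_k}|$, or the first column of $W_k$ if $\tilde\theta_{n_k}=0$. Since $W_k$ is independent of the earlier stages, the $\xi_k$ are independent and uniform on the unit sphere. The matrix $A$ is invertible, and $|A\xi|\ge\|A\||v^\top\xi|$ for a top right singular vector $v$. By Eq. (B.6) and the strong law of large numbers, a.s. on $\Omega_0$,

$$\lim_k\frac1k\log|\tilde\theta_{n_k}|^2=E\log|A\xi_0|^2\ge[p(1-2\kappa_0)-1]\log L-C,$$

where $C$ is nonrandom and independent of $L$.

In case (a), the right side is positive for large $L$, which forces $P(\Omega_0)=0$. In case (b), taking $\varepsilon\log L>C$ proves the claim on $\Omega_0$. Off $\Omega_0$ the claim is immediate, because its power of $n$ is positive. By Fubini's theorem, the conclusions hold for almost every fixed sequence $(W_k)$. This gives deterministic designs. ∎

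**Proof of Theorem 3(c)** Let $N=2^k$, $T_k=\operatorname{diag}(1,N^{-r})$ and $y_k=T_k\tilde\theta_N$. Under Eq. (B.4), the regressors $h_{N+i}$, $1\le i\le N$, become $g(i/N)$, where $g(t)=(1,(1+t)^{-r})^\top$ on $[0,1]$.

On $\Omega_0$, fact (F2) gives $\sum_{i\le N}\lambda_ii^{-jr}\sim\bar w(0)N^{1-jr}/(1-jr)$ for $j=0,1,2$. Therefore

$$\frac1NT_k^{-1}R_NT_k^{-1}\to\bar w(0)M^0,\qquad M^0=\begin{pmatrix}1&(1-r)^{-1}\\(1-r)^{-1}&(1-2r)^{-1}\end{pmatrix}>0 .$$

Lemma 3 gives $|y_k|^2\ge ck/N$ for large $k$. The argument for Eq. (B.6) then gives $y_{k+1}=\operatorname{diag}(1,2^{-r})Ay_k+o(|y_k|)$, with $A$ as in Eq. (B.5).

To compute this matrix, put $P(t)=\operatorname{diag}(1,(1+t)^{-r})$ and $\mathbf 1=(1,1)^\top$. In Eq. (B.2), $g=P\mathbf 1$ and $M=(1+t)PM^0P$. In the time $s=\log(1+t)$, we obtain $d(Py)/ds=-\Gamma Py$, where

$$\Gamma=\operatorname{diag}(0,r)+\kappa_0(M^0)^{-1}\mathbf 1\mathbf 1^\top,\qquad (M^0)^{-1}\mathbf 1=\frac{1-r}{r}\begin{pmatrix}1\\2r-1\end{pmatrix}.$$

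Thus

$$y_{k+1}=2^{-\Gamma}y_k+o(|y_k|). \tag{B.7}$$

Direct computation and Eq. (9) give

$$\operatorname{tr}(\Gamma-rI)=2\kappa_0(1-r)-r<0,\qquad \det(\Gamma-rI)=\kappa_0(1-r)(1-2r)>0 .$$

Both eigenvalues of $\Gamma$ therefore have real part below some $r'<r$. In a suitable norm, Eq. (B.7) gives $\|y_{k+1}\|\ge2^{-r'}\|y_k\|>0$ for large $k$. Hence $|2^{kr}y_k|\to\infty$.

The second coordinate of $2^{kr}y_k$ is the second coordinate of $\tilde\theta_N$, which tends to zero on $\Omega_0$. So the direction of $y_k$ approaches the first axis, and Eq. (B.7) forces $(2^{-\Gamma})_{21}=0$.

However, $(2^{-\Gamma})_{21}$ equals $\Gamma_{21}\ne0$ times the divided difference of $2^{-x}$ at the eigenvalues of $\Gamma$. This divided difference is nonzero for real eigenvalues. It is also nonzero for nonreal ones, since their squared modulus is $\det\Gamma=\kappa_0(1-r)<1$. This contradiction shows that $P(\Omega_0)=0$. ∎

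**Proof of necessity in Theorem 1** Suppose that Eq. (5) fails. By Theorem 3(a), we may assume $\kappa_0\ge(p-1)/(2p)$. By continuity, there is $u_*\ne0$ with $0<\kappa(u_*)<(p-1)/(2p)$. Apply Lemma 1 with $\kappa=\kappa(u_*)$ and $L$ so large that $\|A\|>1$. Since $\det A<1$, there is a unit vector $y^0$ with $|Ay^0|=1$.

*A cycle of the nonlinear dynamics.* Let $y(t)$ solve Eq. (B.2) from $(y^0,I)$. On each interval where $g$ is constant, $g^\top y$ solves a homogeneous scalar linear equation. It is therefore either identically zero or bounded away from zero. Put $\phi=1$ in the first case and $\phi=u_*/(g^\top y)$ in the second. In both cases,

$$m(\phi g^\top y)=\kappa(u_*)\,\phi g^\top y\;\bar w(\phi g^\top y).$$

Let $\hat g$ be the profile $\phi g$, expressed in the time $t'\in[0,\hat\tau]$ defined by $dt'=dt/[\phi^2\bar w(\phi g^\top y)]$. It is piecewise Lipschitz, and substitution shows that the same path solves Eq. (B.1) with this profile. Thus $\Phi(y^0,I)=(Ay^0,LI)$ for $\hat g$.

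*The feedback stages.* Given a state $(\tilde\theta,R)$ with $V=\tilde\theta^\top R\tilde\theta$ large, choose measurably an orthogonal $W$ such that $T=W(R/V)^{1/2}$ satisfies $T\tilde\theta=y^0$. Equation (B.4) maps the state to $(y^0,VI)$. A stage feeds the regressors $T^\top\hat g(i/V)$, $1\le i\le\hat\tau V$.

Call the stage *successful* if the bound of Lemma 2 holds with $N=V$ and $\rho=V^{1/4}$. The conditional probability of failure is at most $Ce^{-\sqrt V}$. After a success, the new values $R'$ and $V'$ satisfy

$$(L-CV^{-1/4})R\le R'\le(L+CV^{-1/4})R,\qquad |V'/V-L|\le CV^{-1/4}. \tag{B.8}$$

Suppose that the first stage starts with $V\ge N_*$, for a sufficiently large constant $N_*$. Each success multiplies $V$ by at least $(1+L)/2$, so all stages succeed with probability at least $1/2$. On that event, the relative errors in Eq. (B.8) are summable. At the starts of the stages, $R/V$ therefore stays between two positive multiples of $I$.

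It follows that $T$ is bounded, and so are the regressors. Within a stage, $n=O(V)$ and $S_n\ge cR\ge c'VI$, which gives PE. Finally, $\tilde\theta^\top(R/V)\tilde\theta=1$ keeps $|\tilde\theta|$ bounded away from zero at the starts of the stages.

*Reaching $V\ge N_*$.* If $\tilde\theta_0=0$, one nonzero regressor makes $\tilde\theta\ne0$ with positive probability. While $\tilde\theta\ne0$, the regressor $u_*\tilde\theta/|\tilde\theta|^2$ gives $u_n=u_*$. By Eq. (6), the increment of $V$ is then at least

$$w(\omega_n-u_*)u_*^2+2u_*\tilde\psi(\omega_n-u_*).$$

This variable has mean $[1-2\kappa(u_*)]\bar w(u_*)u_*^2>0$, so it exceeds some $\delta>0$ with positive probability. A run of $\lceil N_*/\delta\rceil$ such outcomes has positive probability and gives $V\ge N_*$.

If the initialization or any stage fails, let the design cycle through the coordinate vectors from then on. The resulting design is a.s. bounded and PE, and $\tilde\theta_n\not\to0$ with positive probability. ∎

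## Appendix C: Evaluation of the gain ratio

**Proof of Corollary 1** The boosted score is odd, Lipschitz and has a positive derivative, so (A2) and (A3) hold. Normalize $\psi(\infty)=1$. At its continuity points, $\psi(x)=E\operatorname{sgn}(x+\xi)$ for a symmetric variable $\xi$ independent of the noises. Write $\sigma=\sigma_\eta$, $\eta=\sigma\eta_0$ and $\varphi(x)=E\operatorname{sgn}(x+\eta_0)$. Then

$$\tilde\psi(\sigma x)=E\varphi(x+\xi/\sigma),\qquad m(\sigma x)=E\varphi\big(x+(\xi+\omega)/\sigma\big).$$

Since $\varphi$ and $\varphi'$ are bounded and uniformly continuous, both functions converge uniformly to $\varphi$ as $\sigma\to\infty$, together with their derivatives. They are odd, and $|\varphi(x)|\asymp\min(|x|,1)$. Each therefore equals $(1+o(1))\varphi(x)$ uniformly in $x$. With $w_0(x)=\varphi(x)/x$, we get, uniformly in $x$,

$$\frac1{\kappa(\sigma x)}=(1+o(1))\,E\,\frac{w_0(x+\omega/\sigma)}{w_0(x)} .$$

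Here $w_0(x)\asymp1/X$, where $X=1+|x|$, and $\log w_0$ is Lipschitz. On the event $|\omega|/\sigma\le X/2$, the ratio is at most $\min(C,e^{C|\omega|/\sigma})$, whose mean tends to one. The complementary event contributes at most

$$C\sigma^{-\alpha}\int_{|t|>X/2}\frac{X\,|t|^{-1-\alpha}}{1+|x+t|}\,dt\le C\sigma^{-\alpha}X^{-\alpha}\log(1+3X)\le C\sigma^{-\alpha}.$$

Thus $\liminf\kappa_*\ge1$, and Theorem 2 applies for large $\sigma$. ∎

**Proof of Corollary 2** For $t>0$, convolution with the Cauchy density of scale $s$ maps $1/(x+\mathrm it)$ to $1/(x+\mathrm i(t+s))$. For the Cauchy score, this gives $\tilde\psi(x)=x/(t^2+x^2)$ with $t=\gamma+\sigma_\eta$, and

$$\frac{m(u)}u=\frac1{(t+\sigma_\omega)^2+u^2},\qquad \bar w(u)=\frac{t+\sigma_\omega}{t\,[(t+\sigma_\omega)^2+u^2]} . \tag{C.1}$$

Hence $\kappa(u)\equiv t/(t+\sigma_\omega)$, and Eq. (5) becomes Eq. (10).

For the sign score,

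$$\tilde\psi(x)=\frac2\pi\arctan\frac x{\sigma_\eta}=\frac2\pi\int_{\sigma_\eta}^\infty\frac{x\,dt}{t^2+x^2}.$$

So $\kappa(u)$ is the average over $t>\sigma_\eta$ of the increasing function $t/(t+\sigma_\omega)$, weighted by the second expression in Eq. (C.1). The ratio of this weight to its value at $u=0$ is nondecreasing in $t$. Chebyshev's association inequality gives $\kappa(u)\ge\kappa_0$. Integration at $u=0$ shows that $\kappa_0$ is the left side of Eq. (11).

In both cases, (A1)–(A3) hold and $\kappa_*=\kappa_0$. Theorems 1 and 3(a) complete the proof. ∎

**Proof of Corollary 3** The function $\chi(x)=\int_{|x|}^\infty\psi$ is nonnegative and integrable, and $\chi'=-\psi$ almost everywhere. Hence $\bar\chi(u)=E\chi(u+\omega+\eta)$ is nonnegative and integrable, with $\bar\chi'=-m$. For every $b>0$,

$$\int_0^b u\,m(u)\,du=\int_0^b\bar\chi(u)\,du-b\bar\chi(b)\le\int_{\mathbb R}\chi<\infty .$$

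On the other hand,

$$\int_{\mathbb R}u^2\bar w(u)\,du=\int_{\mathbb R}w(x)\,E_\omega[(x-\omega)^2]\,dx=\infty .$$

The inequality $u\,m(u)\ge\kappa_*u^2\bar w(u)$ therefore cannot hold for all $u$ with $\kappa_*>0$. The necessity part of Theorem 1 gives the last assertion. ∎
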